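\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\avg}{\mathop{\rm avg}\nolimits}
\newcommand{\inp}{\mathop{\rm in}\nolimits}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\begin{document}
\title{The Inherent Sequentiality of Large Margin Learning and Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A training set of size $N$, radius $R$ and margin $\gamma$ can be separated in about $\sqrt N$ parallel steps by interior point methods and in about $(R/\gamma)^{2/3}$ steps by accelerated methods. We show that no algorithm with polynomially many processors can lower either exponent, unless every long computation with small memory admits a polynomial parallel speed-up. Such a speed-up would, in particular, break time-lock puzzles based on repeated squaring. In the same sense the square-root iteration bound of linear programming is optimal, even for sparse and well-conditioned programs. These results follow from an unconditional reduction. A circuit with $k$ layers of width $\lambda$ is turned, in polylogarithmic parallel time, into a training set of size $k^{2+\epsilon}\lambda^{O(1)}$ which is separable with $R/\gamma\le k^{3/2+\epsilon}\lambda^{O(1)}$ if the circuit accepts and is inseparable otherwise.
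\end{abstract}

\section{Introduction}
The cost of training a linear classifier has been measured in terms of the margin ever since the perceptron was shown to stop after at most $R^2/\gamma^2$ updates \cite{Ros,Nov}, where $R$ is the radius of the data and $\gamma$ the maximum margin. Its large margin descendants \cite{LL,Gen} obey similar bounds. The perceptron with weight shrinking of Panagiotakopoulos and Tsampouka \cite{PT}, for instance, reaches a fraction $1-\zeta$ of the maximum margin in $O(\zeta^{-1}(R/\gamma)^2\ln\zeta^{-1})$ updates. In all these algorithms each update has to wait for the previous one.

Some of the waiting can be avoided if many processors are available. Long and Servedio \cite{LS} asked whether polylogarithmic parallel time is possible and achieved $\tilde O(R/\gamma)$, the tilde hiding logarithmic factors. Ball acceleration \cite{Ball} lowers this to $\tilde O((R/\gamma)^{2/3})$ (see also the recent work \cite{KOS1,KOS2}). When the margin is small it is better to treat the task as a linear program. Renegar's interior point method \cite{Ren} solves a program of size $N$ to inverse polynomial accuracy in $\tilde O(\sqrt N)$ iterations, each of which is a linear system and takes polylogarithmic parallel time \cite{Csa}. Lee and Sidford \cite{LeeS} replaced the number of constraints in Renegar's bound by the number of variables. Whether the square root itself can be improved has been a central question of optimization since 1988.

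The available lower bounds restrict the way in which an algorithm may use its input. Kornowski and Shamir \cite{KS} obtain the exponent $2/3$ for deterministic algorithms which see the data only through matrix-vector products. The bounds of \cite{Nem,BJLLS} concern parallel queries to a black-box convex function, and those of \cite{TY,AGV} concern particular families of interior point methods. An algorithm with polynomially many processors, however, reads the whole data matrix at once and is free to do with it anything it likes.

Evidence against all algorithms comes, instead, from reductions, and Condon \cite{Con} proposed using them to determine exponents of parallel time. Linear programming is P-hard \cite{DLR}, even if the objective is only approximated \cite{Ser,Meg}. The classical reductions write a few inequalities for each gate of a circuit. A slight violation of these inequalities can double from one layer to the next, so that the constraints must be met with exponential precision and the margin is exponentially small. At such precision the logarithmic factors hidden above are already as large as the number of layers, and nothing follows about the exponents $1/2$ and $2/3$.

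In this work we give a reduction which attains both exponents simultaneously. For every $\epsilon>0$ the evaluation of a circuit with $k$ layers of width $\lambda$ is reduced to the separation of a training set with
\[
N\le k^{2+\epsilon}\lambda^{O(1)}\enspace,\qquad R/\gamma\le k^{3/2+\epsilon}\lambda^{O(1)}
\]
(Theorem \ref{th:main}). Consequently, parallel time $N^{1/2-c}$ or $(R/\gamma)^{2/3-c}$ for any constant $c>0$ would allow every such circuit to be evaluated in parallel time $k^{1-c'}\lambda^{O(1)}$ with $c'>0$ (Theorem \ref{th:cons}). Time-lock puzzles \cite{RSW} and verifiable delay functions \cite{BBBF} are built on the assumption that this is impossible, even for specific computations like repeated modular squaring. Some assumption is needed here, since an unconditional lower bound would separate P from NC, the class of problems solvable in polylogarithmic parallel time.

Several ingredients come from earlier work. Our constraints are of the Sherali--Adams type \cite{SA}. Replacing a long state by a random fingerprint in order to keep errors from multiplying is the idea behind interactive proofs with small verifiers \cite{FL,FK,GKR}, and proofs of this kind have been converted into linear programs \cite{KRR}. That route leads to qualitative hardness results, but to our knowledge with far too large a blow-up to give either exponent. Our fingerprints use the tree hashing of Wegman and Carter \cite{WC}. Two further devices remove the blow-up. One reuses the keys across the levels of the tree, so that a nearly optimal collision probability can be certified by few linear inequalities. The other assigns different keys to different stretches of time, so that averaging over the keys costs almost nothing.

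Section 2 describes the training sets and Sect. 3 bounds their size and margin. Section 4 explains how they are produced in parallel and draws the consequences for learning and linear programming. We conclude in Sect. 5. The lemmas are proved in the Appendix.

\section{The Construction}
As in \cite{PT} we absorb the labels into the data, so that a training set is a list of patterns $\vec y_1,\dots,\vec y_m\in\mathbb R^d$ and $\vec w$ separates it if $\vec w\cdot\vec y_i>0$ for all $i$.\footnote{Every list arises in this way from the labeled examples $(\vec y_i,+1)$, $(-\vec y_i,-1)$, for which a bias term is of no help.} We set
\[
R\equiv\max_i\|\vec y_i\|\enspace,\qquad \gamma\equiv\max_{\|\vec w\|\le1}\min_i\ \vec w\cdot\vec y_i\enspace.
\]
By the minimax theorem $\gamma$ is the distance from the origin to the convex hull of the patterns, and the set is separable exactly when $\gamma>0$. The \emph{size} $N$ of a training set or of a linear program is the total number of rows, columns and nonzero entries of its matrix. A \emph{parallel algorithm} runs on a PRAM with polynomially many processors and words of logarithmic length. We write $\log$ for the logarithm to base 2.

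A \emph{circuit with $k$ layers of width $\lambda\ge2$} consists of tuples $u_0,\dots,u_k$ of at most $\lambda$ wires each. The wires of $u_0$ carry given constants. Every wire of $u_{t+1}$ is a given Boolean function of at most two wires of $u_t$, its inputs. One wire $o$ of $u_k$ is the output.

We enlarge the circuit by hashing. Let $L_0$ be an integer and $q=2^{\beta_0}\ge\max(L_0,2)$, both to be chosen later. Every wire is a \emph{signal}. If $U=(x_1,\dots,x_p)$ is a tuple of $p\le L_0$ signals and $r$ an element of the field $\mathbb F_q$, then $h_r(U)$ is a tuple of $\beta_0$ further signals, namely the binary digits of
\begin{equation}\label{hash}
x_1+x_2r+\dots+x_pr^{p-1}\in\mathbb F_q\enspace.
\end{equation}
Their inputs are the entries of $U$. Tuples may be empty or contain repetitions, and sums over their entries count multiplicities. We denote by $\inp(x)$ the tuple of inputs of a signal $x$. Every signal has a \emph{true value}, which the reduction never computes.

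Imagine that someone guesses the values of a few signals. The literal $x$ says that the guess for $x$ is right and the literal $\bar x$ says that it is wrong. An \emph{event} is a finite set of literals, read as their conjunction. To every event $F$ we attach a formal symbol $P(F)$. Commas denote union and a tuple stands for the event that all its entries are right. Thus, $P(F,\bar x,U)$ refers to ``$F$ holds, $x$ is wrong and all of $U$ is right". The following linear inequalities, with $F$ any event, are our \emph{axioms}:
\begin{align}
P(F)&\ge0\enspace,\tag{A1}\\
\pm\bigl(P(F)-P(F,x)-P(F,\bar x)\bigr)&\ge0\enspace,\tag{A2}\\
-P(F,\inp(x),\bar x)&\ge0\enspace,\tag{A3}\\
\frac{L_0}{q}P(F,\bar x)-\frac1q\sum_{r\in\mathbb F_q}P(F,\bar x,h_r(U))&\ge0\qquad(x\in U)\enspace.\tag{A4}
\end{align}
An axiom \emph{involves} the signals occurring in its events and, in the case of (A4), all the entries of $U$. A \emph{guess} for an axiom assigns a bit to each signal involved. In (A3) we require that $x$ receive the value computed from its guessed inputs, and in (A4) that every $h_r(U)$ receive the value computed from the guessed $U$. The true values always form a guess. The \emph{degree} of an axiom is the number of signals involved, not counting those of the tuples $h_r(U)$ in (A4). An axiom of degree $\omega$ has at most $2^\omega$ guesses.

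A \emph{derivation} of a linear inequality $\Psi\le\Psi'$ is an identity of linear forms
\begin{equation}\label{deriv}
\Psi'-\Psi=\sum_i\alpha_i{\cal A}_i\enspace,\qquad\alpha_i>0\enspace,
\end{equation}
where the ${\cal A}_i$ are left-hand sides of axioms. Its \emph{length} is $\sum_i\lceil\alpha_i\rceil$ and its degree is the largest degree of the axioms used. The length bounds both the number of axioms and the sum of their coefficients.

Suppose that we have a derivation of $P(\bar o)\le0$ of length at most $\ell$. We associate with it a training set whose coordinates are pairs $(F,g)$, with $F$ an event and $g$ an assignment of bits to the signals of $F$. Let $\vec e_{F,g}$ be the corresponding unit vectors and put $\vec e\equiv\vec e_{\{\bar o\},0}$. For every axiom ${\cal A}=\sum_Fc_FP(F)$ of the derivation and every guess $g$ for it let
\[
\vec z_{{\cal A},g}=\sum_Fc_F\,\vec e_{F,g|_F}\enspace,
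\]
where $g|_F$ is the restriction of $g$ to the signals of $F$. The training set consists of the pattern $\vec e$ and all the patterns
\begin{equation}\label{patterns}
\vec z_{{\cal A},g}+\vec e/\ell\enspace.
\end{equation}
Only coordinates which occur in these vectors are kept.

\section{Theoretical Analysis}
We first show that the length and the degree of the derivation control everything we need to know about the training set.

\begin{theorem}\label{th:set}
The training set associated with a derivation of $P(\bar o)\le0$ of length at most $\ell$ and degree at most $\omega$ has $R\le4$ and size $N=O(q\ell2^\omega)$. If the circuit outputs $0$ then $\gamma=0$. If it outputs $1$ then
\begin{equation}\label{margin}
\g\ge\left((q+1)\ell^3\right)^{-1/2}.
\end{equation}
\end{theorem}

\begin{proof}
There are at most $\ell$ axioms, each with at most $2^\omega$ guesses and at most $q+1$ events. The absolute values of the coefficients of an axiom add up to at most 3. This gives the bounds on $N$ and $R$.

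Let the output be 1. Define $\vec w^*$ by setting its coordinate $(F,g)$ to 1 if all the literals of $F$ hold when $g$ is compared with the true values, and to 0 otherwise. We claim that $\vec w^*\cdot\vec z_{{\cal A},g}\ge0$ always. For (A1) and (A2) this is evident. In (A3) a guess which is right on the inputs of $x$ is right on $x$, so the event does not hold. In (A4) all terms vanish unless $F$ holds and $x$ is wrong. In that case the guessed and the true polynomials (\ref{hash}) differ and therefore agree at fewer than $L_0$ points $r$. This proves the claim. Moreover, $\vec w^*\cdot\vec e=1$ because 0 is a wrong guess for $o$. Hence every pattern has inner product at least $1/\ell$ with $\vec w^*$. An event holds for at most one assignment to its signals, so $\|\vec w^*\|^2\le(q+1)\ell$, and (\ref{margin}) follows.

Now let the output be 0 and let $g^*$ denote the true values. The linear map $P(F)\mapsto\vec e_{F,g^*|_F}$ sends ${\cal A}_i$ to $\vec z_{{\cal A}_i,g^*}$ and $P(\bar o)$ to $\vec e$. Applied to (\ref{deriv}) it gives $\sum_i\alpha_i\vec z_{{\cal A}_i,g^*}=-\vec e$, that is,
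\[
\sum_i\alpha_i\left(\vec z_{{\cal A}_i,g^*}+\vec e/\ell\right)+\Bigl(1-\frac1\ell\sum_i\alpha_i\Bigr)\vec e=\vec 0\enspace.
\]
The coefficients are nonnegative and not all zero. Thus, the origin lies in the convex hull of the patterns. \qed
\end{proof}

\begin{remark}
It helps to read $P(F)$ as the probability of $F$ in a noisy run of the circuit, although no probability distribution is assumed. The obvious derivation of $P(\bar o)\le0$ applies a union bound at every gate. Its degree is 3 but its length may be $2^k$, which reproduces the exponentially small margin of the classical reductions. We aim at a length close to $k$ and a degree close to $\log k$.
\end{remark}

To build such a derivation we need four lemmas. The first collects the rules of the calculus. By \emph{conditioning} an inequality on an event $G$ we mean replacing every $P(F)$ in it with $P(G,F)$, without any normalization.

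\begin{lemma}\label{lm:rules}
Conditioning on $G$ does not increase the length of a derivation and increases its degree by at most $|G|$. A combination, with coefficients $c_j>0$, of inequalities derivable with lengths $\ell_j$ is derivable with length at most $\sum_j\lceil c_j\rceil\ell_j$ and no increase in degree. Moreover, for events $F,G$, a tuple $V=(v_1,v_2,\dots)$ and a signal $x$ the inequalities
\begin{align}
P(F,G)&\le P(F)\enspace,\label{mono}\\
P(F)&\le P(F,V)+\textstyle\sum_iP(F,v_1,\dots,v_{i-1},\bar v_i)\enspace,\label{first}\\
P(F)&\le P(F,V)+\textstyle\sum_iP(F,\bar v_i)\enspace,\label{union}\\
P(\bar x)&\le\textstyle\sum_{z\in\inp(x)}P(\bar z)\label{gate}
\end{align}
are derivable with length $O(p^2)$ and degree at most $p$, where $p$ is the total number of entries of the events, tuples and signals named in the inequality.
\end{lemma}

An inequality will be said to have \emph{cost} $\kappa$ if it is derivable with length at most $2^\kappa$ and degree at most $\kappa$. For a tuple $U$ let $D(U)\equiv\sum_{x\in U}P(\bar x)$. An $(L,\beta,\eta,K)$-\emph{fingerprint of cost} $\kappa$ assigns to every tuple $U$ of at most $L$ signals and every key $r\in\{0,1\}^\beta$ a tuple $H_r(U)$ of $\beta$ signals, in such a way that each of the inequalities
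\begin{align}
\avg_rP(\bar x,H_r(U))&\le\eta P(\bar x)&&(x\in U)\enspace,\tag{F1}\\
P(\bar z)&\le KD(U)&&(z\in H_r(U))\tag{F2}
\end{align}
has cost $\kappa$. Here $\avg_r$ is the average over all keys. The first inequality says that an error is rarely missed, the second that a fingerprint is wrong only if its argument is. By (A4) and (\ref{gate}) $h$ is a fingerprint, but its cost is linear in the length of its argument. We need logarithmic cost, with $\eta$ still close to $2^{-\beta}$.

\begin{lemma}\label{lm:tree}
Let an $(L,\beta,\eta,K)$-fingerprint of cost $\kappa$ be given, with $\eta\le1\le K$. Let $a\ge2$ and $M\ge\mu\ge1$ be integers such that $B\equiv M\beta$ satisfies $aB\le L$. Then there is an $\left(a^\mu,B,B^\mu\eta^{M-\mu},(KB)^\mu\right)$-fingerprint of cost $\kappa+O\left(B+\mu\log(aKB/\eta)\right)$.
\end{lemma}

\begin{lemma}\label{lm:exist}
Let $s\ge16$ be a power of two and $X$ be sufficiently large in terms of $s$. There are a power of two $\Lambda\in[X,X^3]$, parameters $L_0\le q\le\Lambda$ and a $(\Lambda,\beta,\eta,K)$-fingerprint of cost $O(\log\Lambda)$ with
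\begin{equation}\label{param}
2^\beta=\Lambda^{s^3}\enspace,\qquad\eta=\Lambda^{6s^2-s^3}\enspace,\qquad K=\Lambda^3\enspace.
\end{equation}
\end{lemma}

In Lemma \ref{lm:exist} and in the rest of this section implied constants depend only on $s$, and $H$ denotes the fingerprint of that lemma. We measure the error of a tuple by
\[
E(U)\equiv P(\emptyset)-\avg_rP(H_r(U))
\]
and write $E(U\mid G)\equiv P(G)-\avg_rP(G,H_r(U))$ for its conditioned form. A tuple $V$ of wires \emph{follows from} a tuple $U$ of wires if every wire of $V$ either belongs to $U$ or has all its inputs in $U$. Unlike $D$, the error $E$ hardly grows in such a step.

\begin{lemma}\label{lm:step}
Let $\delta\equiv\Lambda^{7s^2-s^3}$, let $U,V$ be tuples of at most $\Lambda$ wires and let $V$ follow from $U$. For every $x\in U$ and every key $j$ the inequalities
\begin{gather}
0\le E(U)\le\beta KD(U)\enspace,\qquad P(\bar x)\le2E(U)\enspace,\label{compare}\\
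P(\emptyset)-\avg_rP(H_j(V),H_r(U))\le(1+\delta)E(U)\enspace,\label{absorb}\\
E(V)\le(1+\delta)E(U)\label{onestep}
\end{gather}
have cost $O(\log\Lambda)$.
\end{lemma}

Repeated use of (\ref{onestep}) takes us through only about $1/\delta$ layers before the coefficients start growing exponentially. The next theorem removes this limitation.

\begin{theorem}\label{th:deriv}
For every $\epsilon>0$ there is a constant $C$ such that for every circuit with $k$ layers of width $\lambda$, and for suitable $L_0$ and $q$, the inequality $P(\bar o)\le0$ has a derivation of length at most $\ell$ and degree at most $\omega$ with
\begin{equation}\label{lengthdegree}
q\ell\le\lambda^Ck^{1+\epsilon}\enspace,\qquad2^\omega\le\lambda^Ck^{1+\epsilon}\enspace.
\end{equation}
\end{theorem}

\begin{proof}
Fix a power of two $s\ge16$ with $s/(s-8)\le1+\epsilon/2$. The number $X$ of Lemma \ref{lm:exist} will be chosen at the end. Let $n=2^\beta$ be the number of keys and let $b=1/(32\delta)$. Both are powers of two, and
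\begin{equation}\label{bn}
\Lambda\le n^{(s-8)/s}\le b\le n/8\enspace.
\end{equation}
We prove the following claim by induction on $i\ge0$. Let $T=b^i$ and let $U_0,\dots,U_T$ be tuples of at most $2^{-i}\Lambda$ wires, each following from the previous one. Then
\begin{equation}\label{claim}
E(U_T)\le(1+8\delta)E(U_0)
\end{equation}
is derivable with length at most $\ell_i$ and degree at most $\omega_i$, where
\begin{equation}\label{recur}
\ell_0=\Lambda^{c_0}\enspace,\qquad\ell_{i+1}=n\ell_i+\Lambda^{c_0}\enspace,\qquad\omega_i=i\beta+c_0\log\Lambda
\end{equation}
and $c_0$ depends only on $s$. For $i=0$ the claim follows from (\ref{compare}) and (\ref{onestep}).

For the inductive step consider tuples $U_0,\dots,U_{bT}$ of at most $2^{-i-1}\Lambda$ wires. We carry $U_0$ along as a checkpoint. The concatenations $U_0U_\tau$, $0\le\tau\le bT$, have at most $2^{-i}\Lambda$ entries and each follows from the previous one. Therefore, setting $W_t\equiv U_0U_{tT}$, the induction hypothesis gives
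\begin{equation}\label{hyp}
E(W_{t+1})\le(1+8\delta)E(W_t)\qquad(0\le t<b)\enspace.
\end{equation}
We shall condition each of these inequalities on a different fingerprint of the checkpoint. Divide the keys into $n/b$ groups of $b$ keys and fix one group. Let $G_0,\dots,G_{b-1}$ be the fingerprints of $U_0$ under its keys and put $G_b=G_0$. Define
\[
A_t\equiv P(\emptyset)-P(G_t)\enspace,\qquad I_t\equiv E(W_t\mid G_t)\enspace,
\]
\[
\Phi_t\equiv A_t+I_t=P(\emptyset)-\avg_rP(G_t,H_r(W_t))\enspace.
\]
By (\ref{compare}) conditioned on $G_t$ we have $I_t\ge0$. Since $U_0$ follows from $W_{t+1}$ we may apply, in this order, (\ref{mono}), (\ref{absorb}) conditioned on $G_t$ and (\ref{hyp}) conditioned on $G_t$ to get
\begin{align*}
\Phi_{t+1}&\le P(\emptyset)-\avg_rP(G_t,G_{t+1},H_r(W_{t+1}))\\
&\le A_t+(1+\delta)E(W_{t+1}\mid G_t)\\
&\le A_t+(1+\delta)(1+8\delta)I_t\enspace.
\end{align*}
As $(1+\delta)(1+8\delta)\le1+16\delta=1+1/(2b)$ we obtain
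\begin{equation}\label{increment}
\Phi_{t+1}-\Phi_t\le\frac{I_t}{2b}\qquad(0\le t<b)\enspace.
\end{equation}
We multiply (\ref{increment}) by $2-(t+1)/b$, which lies in $[1,2]$, and sum over $t$. Summation by parts on the left and $I_t\ge0$ on the right lead to
\[
\Phi_b-2\Phi_0+\frac1b\sum_{t=0}^{b-1}\Phi_t\le\frac1b\sum_{t=0}^{b-1}I_t
\]
or, equivalently,
\begin{equation}\label{sweep}
\Phi_b\le2\Phi_0-\frac1b\sum_{t=0}^{b-1}A_t\enspace.
\end{equation}
From (\ref{mono}) we have $E(W_b)\le\Phi_b$. From (\ref{absorb}) and (\ref{onestep}) we have $\Phi_0\le(1+\delta)E(W_0)\le(1+\delta)^2E(U_0)$, because $U_0$ and $W_0$ follow from each other. We now average (\ref{sweep}) over the groups. Every key occurs exactly once, so the average of $b^{-1}\sum_tA_t$ is precisely $E(U_0)$. Using (\ref{onestep}) once more,
\[
E(U_{bT})\le(1+\delta)E(W_b)\le(1+\delta)\left(2(1+\delta)^2-1\right)E(U_0)\le(1+8\delta)E(U_0)\enspace.
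\]

Let us count. The induction hypothesis was used $n$ times, once for each key. Each use was conditioned on $\beta$ signals and enters the final inequality with a coefficient of at most $2(1+\delta)^2b/n\le1$. Apart from these we used $O(n^2)$ instances of (\ref{mono}) and of Lemma \ref{lm:step}, all with bounded coefficients and of cost $O(\log\Lambda)$ even after conditioning. By Lemma \ref{lm:rules} this establishes (\ref{recur}) and proves the claim. Notice that (\ref{recur}) gives $\ell_i\le2n^i\Lambda^{c_0}$ and $2^{\omega_i}=n^i\Lambda^{c_0}$.

Let $\nu=\lceil\log_bk\rceil$ and assume for the moment that $\lambda\le2^{-\nu}\Lambda$. We apply the claim with $i=\nu$ and $U_\tau=u_{\min(\tau,k)}$. The wires of $u_0$ have no inputs, so $D(u_0)\le0$ by (A3). Together with (\ref{compare}) this gives
\[
P(\bar o)\le2E(u_k)\le4E(u_0)\le4\beta KD(u_0)\le0\enspace.
\]
By (\ref{bn}) we have $n^\nu\le nk^{s/(s-8)}$. Consequently, both $q\ell$ and $2^\omega$ are at most $k^{1+\epsilon/2}\Lambda^{c_1}$, with $c_1$ depending only on $s$.

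Finally, let $\sigma=\epsilon/(6c_1)$ and $X=C_0\lambda k^\sigma$, where the constant $C_0\ge2^{\lceil1/\sigma\rceil}$ is large enough for Lemma \ref{lm:exist}. Then $b\ge\Lambda\ge k^\sigma$, so $\nu\le\lceil1/\sigma\rceil$ and $\lambda\le2^{-\nu}\Lambda$ does hold. Also $\Lambda^{c_1}\le(C_0\lambda)^{3c_1}k^{\epsilon/2}$, and (\ref{lengthdegree}) follows since $\lambda\ge2$. \qed
\end{proof}

\begin{remark}
Only the part $I_t$ of the error, on which the fingerprint of the checkpoint is right, is amplified in (\ref{increment}). On average over the keys this part is tiny. Running every stretch of the computation under every key would exploit the same fact, but would multiply the length by $bn$ per level and give a training set of size about $k^3$. Here each key is used in one stretch only. A level then multiplies the number of layers by $b$, and both the length and the number of guesses by $n\approx b$.
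\end{remark}

\section{Implementation and Consequences}
It remains to produce the training set without evaluating the circuit. This leads to our main result.

\begin{theorem}\label{th:main}
For every $\epsilon>0$ there are a constant $C$ and a deterministic parallel algorithm which, given a circuit with $k$ layers of width $\lambda$, produces in time $\log^{O(1)}(k\lambda)$ a training set with $R\le4$ and size at most
\[
N_0\equiv\lambda^Ck^{2+\epsilon}\enspace,
\]
whose entries are binary fractions of $O(\log(k\lambda))$ bits. If the circuit outputs $0$ the set is not separable. If it outputs $1$ the set is separable with margin at least
\[
\gamma_0\equiv\lambda^{-C}k^{-3/2-\epsilon}\enspace.
\]
\end{theorem}

\begin{proof}
We apply Theorem \ref{th:deriv} with $\epsilon/2$ in place of $\epsilon$, round the bound $\ell$ up to a power of two and invoke Theorem \ref{th:set}. This gives all the assertions except the running time.

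The number $\nu$ of levels is bounded by a constant, and every tuple of wires to which $H$ is applied is a concatenation of at most $2^\nu$ layers. There are polynomially many such tuples and polynomially many keys. In the fingerprints of Lemma \ref{lm:exist} the hash $h$ is nested to depth $O(\log\Lambda)$ only. Hence all the signals can be created and numbered one nesting level at a time, duplicates being removed by sorting.

The proofs of Theorem \ref{th:deriv} and of the lemmas are explicit recursive procedures for listing the axioms. The recursion has depth $O(\log\Lambda)$ and polynomially many calls. The arguments of a call are obtained from those of its parent by index arithmetic, table lookup and concatenation, and never depend on a true value or on the result of another call. All calls at the same depth can therefore be executed together in polylogarithmic time. The coefficients $\alpha_i$ are not needed.

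Finally, we assign processors to each pair of an axiom and a guess. They evaluate a single gate in (A3), or the hashes (\ref{hash}) of the guessed bits in (A4), and write down the pattern (\ref{patterns}). One more sorting numbers the coordinates $(F,g)$. \qed
\end{proof}

In the next theorem all the numbers in an input of size $N$ have $O(\log N)$ bits, and $a,a'\ge0$ are constants.

\begin{theorem}\label{th:cons}
Suppose that some parallel algorithm performs one of the following tasks.
\begin{enumerate}
\item[(i)] Given a linear program whose feasible region lies in the cube $[-1,1]^d$ and contains a known ball of radius $1/10$, it approximates the optimal value within $1/N$ in time $O(N^a)$, where $a<1/2$.
\item[(ii)] Given a training set and a positive lower bound $\bar\gamma$ on its margin, it finds a separating hyperplane in time $O(N^a(R/\bar\gamma)^{a'})$, where $2a+3a'/2<1$.
\item[(iii)] Given in addition $\zeta\in(0,1)$, it finds a hyperplane with margin at least $(1-\zeta)\gamma$ in time $O(N^a(R^2/(\zeta\bar\gamma^2))^{a'})$, where $2a+3a'<1$.
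\end{enumerate}
Then, for some constant $c>0$, a parallel algorithm evaluates every circuit with $k$ layers of width $\lambda$ in time $k^{1-c}\lambda^{O(1)}$. If the first algorithm is randomized with bounded error, so is the second.
\end{theorem}

\begin{proof}
We construct the training set of Theorem \ref{th:main} and repeat patterns until its size is $\Theta(N_0)$ and at least $3N_0$. We round $\gamma_0$ down to a power of two. By enlarging the constant in $N_0$ we may assume $\gamma_0\ge1/N_0$.

In case (i) we maximize $t$ subject to $\vec w\cdot\vec y_i\ge t$ for all $i$ and to all the variables lying in $[-1,1]$. Since $R\le4$, the ball of radius $1/10$ around $(\vec w,t)=(\vec0,-1/2)$ is feasible. The optimal value is 0 if the circuit outputs 0 and at least $\gamma_0\ge3/N$ otherwise. Thus, the approximation determines the output in time $k^{(2+\epsilon)a}\lambda^{O(1)}$.

In case (ii) we run the algorithm with $\bar\gamma=\gamma_0$, stop it when its time bound is reached and test whether it has returned a separating hyperplane. The time is $k^{(2+\epsilon)a+(3/2+\epsilon)a'}\lambda^{O(1)}$.

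In case (iii) we append to every pattern a coordinate equal to $\rho$, any power of two in $[\gamma_0,1]$. The distance of the convex hull from the origin changes from $\gamma$ to $(\rho^2+\gamma^2)^{1/2}$. We take $\bar\gamma=\rho$ and $\zeta=\gamma_0^2/(4\rho^2)\le1/4$. If the circuit outputs 0 no hyperplane has margin above $\rho$. If it outputs 1 the returned margin is at least $\rho(1-\zeta)(1+4\zeta)^{1/2}>\rho$. As $R^2/(\zeta\bar\gamma^2)\le68/\gamma_0^2$, the time is $k^{(2+\epsilon)a+(3+2\epsilon)a'}\lambda^{O(1)}$.

In each case the exponent of $k$ is below 1 for small enough $\epsilon$. \qed
\end{proof}

\begin{remark}
A computation taking time $T$ and space $S$, its input included, is a circuit with $TS^{O(1)}$ layers of width $S^{O(1)}$. The conclusion of Theorem \ref{th:cons} would let us perform it in parallel time $T^{1-c}S^{O(1)}$. In particular, $T$ successive squarings modulo an $S$-bit integer could be done in far fewer than $T$ steps as soon as $T$ is a sufficiently large power of $S$, contrary to the assumption of \cite{RSW}. If this is impossible, the exponent $1/2$ of \cite{Ren,LeeS} and the exponent $2/3$ of \cite{Ball} are both optimal. Since $N$ counts rows, columns and nonzero entries together, the square root cannot be improved with respect to any of them.
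\end{remark}

\begin{remark}
Under the same assumption case (iii) limits what parallelism can do for approximate maximum margin classifiers. The $\tilde O(\zeta^{-1}R^2/\gamma^2)$ updates of \cite{PT} cannot be compressed polynomially below the cube root of that number. The freedom in the choice of $\rho$ shows that this holds whether the difficulty comes from a small margin or from a demanding accuracy.
\end{remark}

\begin{remark}
Every Boolean circuit can be arranged in polynomially many layers of polynomial width. Theorem \ref{th:main} therefore also shows that separation with inverse polynomial margin is P-hard under NC reductions. For algorithms required to return a separating hyperplane, polylogarithmic parallel time as sought in \cite{LS} would give ${\rm P}={\rm NC}$, or its randomized analogue.
\end{remark}

\begin{remark}
Theorem \ref{th:cons} concerns the number of consecutive steps and says nothing about total work. It covers any iterative method whose iterations take polylogarithmic parallel time, whatever barrier or path it uses and even if it solves polynomially many linear systems per iteration. It does not exclude a method with few iterations each of which is itself a long sequential computation.
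\end{remark}

\section{Conclusions}
We showed that $k$ steps of an arbitrary computation with small memory fit into a sparse separation problem of size about $k^2$ and margin about $k^{-3/2}$. The exponential loss of precision in the classical reductions was avoided by conditioning on fingerprints of nested checkpoints, with keys which change along the computation. Interior point methods and accelerated margin methods both solve the resulting instances in about $k$ parallel steps. Their exponents can therefore be improved only together with the parallel time of all computations with small memory.

\appendix
\section{Proof of Lemma 1}
\begin{proof}
Conditioning is a linear operation on forms. It takes each axiom to an axiom of the same type involving at most $|G|$ further signals. The statement about combinations follows from $\lceil c\alpha\rceil\le\lceil c\rceil\lceil\alpha\rceil$.

One instance of (A2) and one of (A1) allow us to drop a literal from an event, and repeating this gives (\ref{mono}). Splitting successively on $v_1,v_2,\dots$ by (A2) gives (\ref{first}). Applying (\ref{mono}) to the terms of the sum in (\ref{first}) gives (\ref{union}). For (\ref{gate}) we use (\ref{union}) with $F=\{\bar x\}$ and $V=\inp(x)$, remove the term $P(\bar x,\inp(x))$ by (A3) and drop $\bar x$ from the remaining terms by (\ref{mono}). In each case $O(p^2)$ axioms are used, with coefficient 1, and no other signals are involved. \qed
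\end{proof}

\section{Proof of Lemma 2}
\begin{proof}
Let $H$ be the given fingerprint and put $Q=aKB/\eta$. We place the entries of $U$ on the first leaves of the complete $a$-ary tree of height $\mu$, leaving the other leaves empty. A new key is a sequence $r=(r_1,\dots,r_M)$ of old keys. To every internal node $v$ we attach $M$ blocks
\[
y_v^i=H_{r_i}(Z_v^i)\qquad(1\le i\le M)\enspace.
\]
If $v$ has height 1 the argument $Z_v^i$ consists of the entries placed on its children. Otherwise, $Z_v^i$ is the concatenation of the first $i-1$ blocks of all its children. Each argument has at most $aB\le L$ entries. By induction on the height, $Z_v^i$ depends only on $r_1,\dots,r_{i-1}$ and $y_v^i$ only on $r_1,\dots,r_i$. The new fingerprint is the concatenation of the blocks of the root.

We first derive (F2) for a fixed key. Let $D_v$ be the sum of $P(\bar z)$ over the signals $z$ attached to the node or leaf $v$. The old (F2), applied to each of the $B$ signals of an internal node, gives together with (A1)
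\[
D_v\le KB\sum_{v'\ {\rm child\ of}\ v}D_{v'}\enspace.
\]
Hence $P(\bar z)\le D_{\rm root}\le(KB)^\mu D(U)$ for every signal $z$ of the root. There are at most $a^\mu$ internal nodes and their inequalities enter with coefficients at most $(KB)^\mu$. So the length is at most $2^\kappa Q^{O(\mu)}$ and the degree at most $\kappa+1$.

We turn to (F1). Fix a leaf carrying $x$. Let $y_j^i$ be the $i^{\rm th}$ block of its ancestor at height $j\ge1$, let $Y_j^i=y_j^1\cdots y_j^i$, with $Y_j^0$ empty, and define
\[
f(j,i)\equiv\avg_rP(\bar x,Y_j^i)\enspace.
\]
At height 1 the signal $x$ belongs to every argument. The old (F1) for the key $r_i$, conditioned on $Y_1^{i-1}$ and averaged over the other keys, gives $f(1,i)\le\eta f(1,i-1)$. Therefore,
\begin{equation}\label{fbase}
f(1,i)\le\eta^iP(\bar x)\enspace.
\end{equation}
For $1\le j<\mu$ and $i\ge1$ we use (\ref{first}) to split according to the first wrong signal of $Y_j^{i-1}$ and then drop literals by (\ref{mono}). The result is
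\[
P(\bar x,Y_{j+1}^i)\le P(\bar x,Y_j^{i-1})+\sum_{t=1}^{i-1}\ \sum_{z\in y_j^t}P\left(\bar x,Y_j^{t-1},\bar z,y_{j+1}^{t+1},\dots,y_{j+1}^i\right)\enspace.
\]
Consider one term of the double sum. The signal $z$ belongs to the argument of $y_{j+1}^i$, and neither this argument nor any of the preceding items in the event depends on $r_i$. The old (F1) for $z$, conditioned on those items, thus removes the block $y_{j+1}^i$ and gains a factor $\eta$ upon averaging over $r_i$. We do the same with $r_{i-1},\dots,r_{t+1}$ and finally drop $\bar z$. Each block has $\beta$ signals, so averaging over the remaining keys we arrive at
\begin{equation}\label{frec}
f(j+1,i)\le\beta\sum_{t=1}^i\eta^{i-t}f(j,t-1)\enspace.
\end{equation}
It follows by induction on $j$ that
\begin{equation}\label{fsol}
f(j,i)\le B^{j-1}\eta^{i-j+1}P(\bar x)\qquad(0\le i\le M)\enspace.
\end{equation}
Indeed, for $j=1$ this is (\ref{fbase}), and for $i=0$ it is a multiple of (A1) because $f(j,0)=P(\bar x)$. Otherwise, substituting (\ref{fsol}) into (\ref{frec}) bounds $f(j+1,i)$ by $i\beta B^{j-1}\eta^{i-j}P(\bar x)$, and $i\beta\le B$. Taking $j=\mu$ and $i=M$ we obtain (F1) with the constant $B^\mu\eta^{M-\mu}$.

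Each of (\ref{fbase}) and (\ref{frec}) uses $2^{O(B)}$ instances of the old (F1) and of the elementary inequalities, with coefficients at most $B$ and with conditioning events of $O(B)$ literals. Its cost is therefore $\kappa+O(B)$. An inductive step for (\ref{fsol}) adds (\ref{frec}), at most $M$ earlier instances with coefficients at most $\beta$, and an axiom (A1) with coefficient at most $Q^\mu$. No further conditioning takes place. The final length is at most $2^{\kappa+O(B)}Q^{O(\mu)}$ and the degree is $\kappa+O(B)$. \qed
\end{proof}

\section{Proof of Lemma 3}
\begin{proof}
Let $L$ be a power of two so large that $\beta_1\equiv s^2\log L$ satisfies $\beta_1^3\le L$. We set $q=L^s$, so that $\beta_0=s\log L$, and $L_0=L\beta_1\le L^2$. Below we freely replace $\eta$ and $K$ by upper bounds. This only adds multiples of (A1) and does not affect the stated costs. By (A4) and (\ref{gate}) the hash $h$ is an $(L_0,\beta_0,L^{2-s},1)$-fingerprint of cost $O(L_0)$.

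We apply Lemma \ref{lm:tree} with $a=L$, $M=s$ and $\mu=3$. Here $B=\beta_1$ and $aB=L_0$. Since $\beta_1^3L^{-(s-2)(s-3)}\le L^{5s-s^2}$, we obtain an $(L^3,\beta_1,L^{5s-s^2},L)$-fingerprint of cost $O(L_0)$.

We apply Lemma \ref{lm:tree} again, now with $a=M=L$ and $\mu=L/s$. Here $B=L\beta_1\le L^2$ and $aB\le L^3$. The resulting fingerprint accepts $\Lambda\equiv L^\mu$ signals, and its keys have $\beta=B=s^3\log\Lambda$ bits. Its other two parameters are at most
\[
L^{2\mu}L^{-(s^2-5s)(s-1)\mu}=\Lambda^{2-s^3+6s^2-5s}\le\Lambda^{6s^2-s^3}\quad{\rm and}\quad(L\cdot L^2)^\mu=\Lambda^3\enspace.
\]
Its cost is $O(L\log L)=O(\log\Lambda)$, and $h$ is nested in it to depth at most $3\mu$. Also $q\le\Lambda$ because $L\ge s^2$. Finally, $\log\Lambda=(L\log L)/s$ at most triples when $L$ is doubled. Hence for every sufficiently large $X$ some $L$ gives $\Lambda\in[X,X^3]$. \qed
\end{proof}

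\section{Proof of Lemma 4}
\begin{proof}
The inequality $E(U)\ge0$ is an average of instances of (\ref{mono}). From (\ref{union}) and (F2) we have, for every key $j$ and every tuple $W$ of at most $\Lambda$ wires,
\begin{equation}\label{crude}
P(\emptyset)-P(H_j(W))\le\beta KD(W)\enspace.
\end{equation}
Averaging over $j$ gives $E(U)\le\beta KD(U)$. Next, (A2) and (\ref{mono}) yield
\[
P(\emptyset)-P(H_r(U))\ge P(\bar x)-P(\bar x,H_r(U))\enspace,
\]
since splitting on $x$ turns the difference of the two sides into $P(x)-P(x,H_r(U))$. Averaging over $r$ and using (F1) we get $E(U)\ge(1-\eta)P(\bar x)$. As $\eta\le1/2$, this completes (\ref{compare}) and also shows that $D(U)\le2\Lambda E(U)$.

Since $V$ follows from $U$, (\ref{gate}) and (A1) give $P(\bar v)\le2D(U)$ for each $v\in V$. By (\ref{crude}),
\[
P(\emptyset)-P(H_j(V))\le2\beta K\Lambda\sum_{x\in U}P(\bar x)\enspace.
\]
We condition this on $H_r(U)$, average over $r$ and apply (F1) to each term on the right. We find
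\[
\avg_r\bigl(P(H_r(U))-P(H_j(V),H_r(U))\bigr)\le2\beta K\Lambda\eta D(U)\le4\beta K\Lambda^2\eta E(U)\enspace.
\]
By (\ref{param}) the last coefficient is $4\beta\Lambda^{5+6s^2-s^3}\le\delta$. Adding $E(U)$ to both sides gives (\ref{absorb}). Dropping $H_r(U)$ in (\ref{absorb}) by (\ref{mono}) and averaging over $j$ gives (\ref{onestep}).

Each of these derivations combines $\Lambda^{O(1)}$ inequalities of cost $O(\log\Lambda)$, with coefficients at most $\Lambda^{O(1)}$, after conditioning on at most $\beta=O(\log\Lambda)$ signals. By Lemma \ref{lm:rules} its cost is $O(\log\Lambda)$. \qed
\end{proof}

\end{document}
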